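\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{\bf{Theorem}}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newenvironment{definition}[1][Definition]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newenvironment{remark}[1][Remark]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}^{\mathsf{T}}}
\newcommand{\zero}{\mathbf{0}}

\title{\LARGE \bf How Much Resilience Can Capacity Reduction Guarantee?\\ A Sharp Bound for Locally Routed Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
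\maketitle

\begin{abstract}
In this paper, we determine how much resilience to cascading failures can be guaranteed by lowering link capacities. We use the model of Yaz{\i}c{\i}o\u{g}lu, Roozbehani, and Dahleh, with local routing policies that avoid failed links whenever possible. The capacities are lowered once, before the policy and the disturbance are known. Consider an acyclic network with a single origin, maximum flow $F$, inflow $\lambda<F$, and at most $d$ links on any path. We give an explicit reduction whose resilience under every such policy is at least $(F^{1/d}-\lambda^{1/d})^d$ if $\lambda\geq 2^{-d}F$, and at least $2^{1-d}F-\lambda$ otherwise. This bound does not depend on the size of the network, and it is the exact worst-case value for every $d$, $F$, and $\lambda$. We then compare capacity reduction with the design of the routing policy. Designing the policy in addition to the capacities improves the worst-case value by a factor of at most $\mathrm{e}^d$. In contrast, designing only the policy can be worse by an unbounded factor. There are arbitrarily large, heavily loaded networks with $d=4$ in which every policy is defeated by the loss of one link of capacity three, while one reduction gives every policy a resilience proportional to the number of nodes.
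\end{abstract}

\section{Introduction}
\label{intro}

When flow is routed on the basis of local information, a small loss of capacity can set off a cascade that disconnects a network with ample room for its demand (e.g., \cite{Como13,Como12,Savla14}). The remedies that have been studied include better routing policies (e.g., \cite{Como13,Savla14}), feedback control of the flows (e.g., \cite{Como15,Como17}), and the deliberate removal of components (e.g., \cite{Motter04}). Yaz{\i}c{\i}o\u{g}lu, Roozbehani, and Dahleh \cite{YRD16} proposed a remedy that needs neither measurements nor cooperation. They proved that the capacities of an acyclic network can be lowered so that a given feasible inflow is transferred under every local routing policy. In \cite{YRD16b}, they realized such reductions through speed limits.

In this paper, we ask how large a disturbance the reduced network can be made to survive. For maximum flow $F$ and inflow $\lambda$, no design has resilience above $F-\lambda$. In continuous-time models, this value is reached by feedback that passes congestion upstream \cite{Como15,Como17}. Without such feedback, the general guarantees that we know of are margins of a single component: the least residual capacity of a link in \cite{Savla14}, that of a node in \cite{Como13}, and the least slack of a node in the robust safety problem of \cite{YRD16}. These margins certify that no overload occurs at all, and they become negligible relative to $F$ when the flow is spread over many nodes. The recursions in \cite{Como12,Savla14} do account for cascades, but they give upper bounds, shown in \cite{Savla14} to be attained under additional conditions. Adversarial routing without failures or disturbances is studied in \cite{Kupferman18}.

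Our approach is to let links fail and to limit how much a failure is amplified on its way upstream. This yields a guarantee that depends only on $F$, $\lambda$, and the length $d$ of the longest path, and we prove that it is the best possible one. For instance, every acyclic single-origin network with these parameters can be given a resilience of $r\in(0,\lambda]$ against all local routing policies if and only if
\begin{equation}
\label{law}
F^{1/d}\geq \lambda^{1/d}+r^{1/d}.
\end{equation}
Furthermore, while capacity reduction was offered in \cite{YRD16} as a convenient alternative to changing the routing, we show that it can achieve what no local routing policy achieves on its own.

Section \ref{prelim} fixes the notation, and Section \ref{model} recalls the model. The results are stated and proved in Section \ref{main}. Section \ref{conclusion} closes with some open questions.

\section{Preliminaries}
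\label{prelim}

\subsection{Notation}
Inequalities between vectors are entrywise, $[\zero,x]$ is the set of vectors between $\zero$ and $x$, and $\one x$ is the sum of the entries of $x$. For an integer $d\geq1$ and $u\in(0,1]$, let
\begin{equation}
\label{psi}
\psi_d(u)=\begin{cases}(1-u^{1/d})^d, & \mbox{if } u\geq 2^{-d},\\ 2^{1-d}-u, & \mbox{if } u\leq 2^{-d}.\end{cases}
\end{equation}
This function is decreasing, and it is positive for $u<1$. For $d\geq2$, the derivative of $(1-\theta)^{d-1}(1-u\theta^{1-d})$ with respect to $\theta$ is $(d-1)(1-\theta)^{d-2}(u\theta^{-d}-1)$. Hence,
\begin{equation}
\label{psimax}
\psi_d(u)=\max_{1/2\leq\theta\leq1}(1-\theta)^{d-1}(1-u\theta^{1-d}),
\end{equation}
and the maximum is attained at $\theta=\max\{1/2,u^{1/d}\}$. The same is true for $d=1$, with $0^0=1$.

\subsection{Graph basics}
Let $\cG=(\cV,\cE)$ be a finite directed multi-graph. The links entering and leaving a node $v$ form the sets $\cE_v^-$ and $\cE_v^+$. For $x\in\mathbb{R}_+^{\cE}$, we write
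\[
x_v^-=\sum_{e\in\cE_v^-}x_e,\qquad x_v^+=\sum_{e\in\cE_v^+}x_e.
\]
The \emph{depth} of an acyclic graph is the largest number of links on a path. We say that $x$ has depth at most $d$ if its support, i.e., the subgraph of links with $x_e>0$, is acyclic and has depth at most $d$. In that case, $h_x(v)$ denotes the largest number of links on a path in the support that starts at $v$. Thus,
\begin{equation}
\label{height}
e=(v,w),\; x_e>0\;\Rightarrow\; h_x(w)\leq h_x(v)-1.
\end{equation}

\section{System Model}
\label{model}

In this section, we recall the model of \cite{YRD16} and state two conventions that complete it.

\begin{definition}(\emph{Flow Network}):
In a flow network $\cG$, the nodes are partitioned into origins $\cV_O$ (no incoming links), destinations $\cV_D$ (no outgoing links), and intermediate nodes $\cV_I$. Some destination is reachable from every node. Each origin $v$ receives a constant inflow $\lambda_v\geq0$, and we set $\lambda_v=0$ elsewhere. The feasible balanced flows for capacities $C\in\mathbb{R}_+^{\cE}$ are
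\[
\cF_\cG(C,\lambda)=\{f\in[\zero,C]\mid \lambda_v+f_v^-=f_v^+,\;\forall v\notin\cV_D\}.
\]
\end{definition}

\begin{definition}(\emph{Local Routing Policy}):
A local routing policy $\cR$ gives, for each $v\notin\cV_D$, a map from the outgoing capacities $c$ and the inflow $\mu$ of $v$ to a vector $\cR^v(c,\mu)\in\mathbb{R}_+^{\cE_v^+}$ such that
\begin{gather}
\one\cR^v(c,\mu)=\mu,\label{r1}\\
\mu\leq\one c\;\Rightarrow\;\cR^v(c,\mu)\leq c,\label{r2}\\
c\neq\zero,\;c_e=0\;\Rightarrow\;\cR^v_e(c,\mu)=0.\label{r3}
\end{gather}
No continuity or monotonicity is required.
\end{definition}

\emph{Example (Priority routing)}: Each node fills its outgoing links to capacity in a fixed order until its inflow is exhausted. Any excess goes to the first link with positive capacity, or to the first link if there is none.

\begin{definition}(\emph{Locally Routed Network Flow}):
The system $(\cG,C,\cR,\lambda)$ starts from $C(0)=C$ and $f(0)=\zero$. The inflow of $v$ at time $t$ is $\mu_v(t)=\lambda_v+f_v^-(t)$. A link $e=(v,w)$ \emph{fails}, i.e., $C_e(t+1)=f_e(t+1)=0$, if
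\begin{equation}
\label{fail1}
\cR_e^v(C_{\cE_v^+}(t),\mu_v(t))>C_e(t),
\end{equation}
or if
\begin{equation}
\label{fail2}
w\notin\cV_D,\quad f_e(t)>0,\quad C_w^+(t)=0.
\end{equation}
Otherwise, it keeps its capacity, and $f_e(t+1)$ is the left side of (\ref{fail1}). The system is \emph{transferring} if its state converges to some $(C^*,f^*)$ with $f^*\in\cF_\cG(C^*,\lambda)$.
\end{definition}

Note that $f(t)\leq C(t)\leq C$ at all times. We call a link \emph{operational} while its capacity is positive, and we call $v\notin\cV_D$ \emph{overloaded} at time $t$ if $\mu_v(t)>C_v^+(t)$.

\begin{remark}:
The restriction $w\notin\cV_D$ in (\ref{fail2}) is implicit in \cite{YRD16}. Condition (\ref{r3}) is not listed there, but it holds for the proportional routing used there and is part of the models in \cite{Savla14,YRD16b}. By (\ref{r2}), it only concerns overloaded nodes. It keeps such a node from discarding its excess on a failed link forever.
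\end{remark}

\begin{definition}(\emph{Resilience}):
Given $\cG$ and $\lambda$, the resilience $\rho(C,\cR)$ is the infimum of the magnitude $\one\delta$ over the disturbances $\delta\in[\zero,C]$ for which $(\cG,C-\delta,\cR,\lambda)$ is non-transferring.
\end{definition}

We denote the available capacities by $\bar C$ and call any $C\in[\zero,\bar C]$ an \emph{allocation}. When there is a single origin, $\lambda$ is a scalar, $F$ is the maximum flow under $\bar C$, and $u=\lambda/F$ is the \emph{load}. The main quantity of this paper is
\begin{equation}
\label{rhostar}
\rho^*=\sup_{C\in[\zero,\bar C]}\;\inf_{\cR}\;\rho(C,\cR).
\end{equation}

\section{Main Results}
\label{main}

For acyclic single-origin networks of depth at most $d$ and load $u\in(0,1)$, we establish the following:
\begin{enumerate}
\item The infimum of $\rho^*/F$ over all such networks is exactly $\psi_d(u)$ (Theorems \ref{guarantee} and \ref{sharp}).
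\item If the policy can be designed but the capacities cannot be reduced, then the corresponding infimum is zero for $d\geq4$ and $u\geq0.997$ (Theorem \ref{separation}).
\item If both can be designed, then it is at most $\mathrm{e}^d\psi_d(u)$ (Theorem \ref{joint}).
\end{enumerate}

Two lemmas come first. The first describes the end of a cascade; see \cite[Prop.~2]{Savla14} for its counterpart in a related model.

\begin{lem}
\label{limit}
If $C$ has acyclic support, then the state of $(\cG,C,\cR,\lambda)$ is eventually constant. In the limit, no intermediate node is overloaded, and every node that is not overloaded sends out its entire inflow as prescribed by $\cR$. The system is transferring if and only if no origin is ever overloaded.
\end{lem}

\begin{proof}
Each capacity changes at most once, so $C(t)=C^*$ from some time on. From then on, the flow on an operational link is a fixed function of the previous inflow of its tail, and the other links carry nothing. By induction along a topological order of the support, all flows become constant.

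Suppose that $v$ is overloaded in the limit. If it had an operational outgoing link, then by (\ref{r1}) and (\ref{r3}) one such link would satisfy (\ref{fail1}), which is impossible. So it has none. If $v$ were intermediate, then an incoming link with positive flow would satisfy (\ref{fail2}), which is also impossible. Hence, $v$ is an origin with positive inflow and no outflow. At the nodes that are not overloaded, (\ref{r1}) and (\ref{r2}) show that the whole inflow is placed on operational links. Finally, an overloaded origin stays overloaded, since its inflow is constant and capacities never increase.
\end{proof}

The proof of the first two assertions also applies when the external inflows are only eventually constant.

It is shown in \cite[Lemma 4.1]{YRD16} that no link of an undisturbed acyclic network fails if $\lambda_v+C_v^-\leq C_v^+$ for all $v\notin\cV_D$. Our second lemma shows that a multiplicative gap in this condition controls entire cascades. Its proof is a weighted count of the links entering the affected set, in the spirit of the energy arguments for threshold contagion (e.g., \cite{Morris00}).

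\begin{lem}
\label{gap}
Let $\theta\in[1/2,1)$ and $\beta=(1-\theta)/\theta$. Suppose that $C$ has depth at most $d$ and
\begin{equation}
\label{gapcond}
\lambda_v\leq C_v^+,\;\forall v\in\cV_O,\qquad C_v^-\leq\theta C_v^+,\;\forall v\in\cV_I.
\end{equation}
For any $\cR$ and $\delta\in[\zero,C]$, let $\cB$ be the set of nodes that are overloaded at some time in $(\cG,C-\delta,\cR,\lambda)$. Then,
\begin{equation}
\label{gapbound}
\one\delta\geq\beta^{d-1}\sum_{v\in\cB\cap\cV_O}(C_v^+-\lambda_v).
\end{equation}
\end{lem}

\begin{proof}
Let $v\in\cB$ be overloaded for the first time at $\tau$. Due to (\ref{r2}), no link of $\cE_v^+$ satisfies (\ref{fail1}) before $\tau$. If a link $(v,w)$ satisfies (\ref{fail2}), then $w$ has positive inflow and no outgoing capacity, so $w\in\cB$. Hence, every link $e=(v,w)$ with $w\notin\cB$ still has capacity $C_e-\delta_e$ at time $\tau$. These capacities add up to less than $\mu_v(\tau)\leq\lambda_v+C_v^-$, which gives
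\begin{equation}
\label{local}
C_v^+-C_v^--\lambda_v\leq\delta_v^++\sum_{e=(v,w):\,w\in\cB}C_e.
\end{equation}

Write $h=h_C$. Since $\mu_v(\tau)>0$, (\ref{gapcond}) implies $C_v^+>0$, so $1\leq h(v)\leq d$. Multiply (\ref{local}) by $\beta^{h(v)-1}$ and sum over $\cB$. Using $\beta\leq1$ and (\ref{height}), we obtain
\begin{multline}
\label{summed}
\sum_{v\in\cB}\beta^{h(v)-1}(C_v^+-C_v^--\lambda_v)\\
\leq\one\delta+\sum_{w\in\cB\cap\cV_I}\beta^{h(w)}C_w^-.
\end{multline}
For an intermediate node, (\ref{gapcond}) gives $C_v^+-C_v^-\geq\beta C_v^-$. Thus, its term on the left of (\ref{summed}) is at least its term on the right. For an origin, the term on the left is at least $\beta^{d-1}(C_v^+-\lambda_v)$. Consequently, (\ref{gapbound}) holds.
\end{proof}

\subsection{Resilience Guaranteed by Capacity Reduction}

Our allocation starts from a flow that carries more than the demand, and it shrinks this flow geometrically with the distance from the destinations. The result allows any number of origins.

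\begin{theorem}
\label{guarantee}
Let $u\in(0,1)$, and let $f\in\cF_\cG(\bar C,\lambda/u)$ have depth at most $d$. Set $\theta=\max\{1/2,u^{1/d}\}$ and
\begin{equation}
\label{alloc}
C_e=\theta^{h_f(w)}f_e,\quad\forall e=(v,w)\in\cE.
\end{equation}
For every local routing policy $\cR$ and every $\delta\in[\zero,C]$, the origins that are ever overloaded in $(\cG,C-\delta,\cR,\lambda)$ have total inflow at most $u\,\one\delta/\psi_d(u)$.

In particular, every acyclic single-origin network with depth at most $d$ and load $u$ has an allocation $C$ such that
\begin{equation}
\label{mainbound}
\rho(C,\cR)\geq F\psi_d(u),\quad\forall\cR.
\end{equation}
\end{theorem}

\begin{proof}
We have $C\leq f\leq\bar C$, and $C$ has the same support as $f$. For $v\in\cV_I$, (\ref{height}) and $f_v^-=f_v^+$ imply
\[
C_v^-=\theta^{h_f(v)}f_v^-=\theta\cdot\theta^{h_f(v)-1}f_v^+\leq\theta C_v^+.
\]
For $v\in\cV_O$, we have $C_v^+\geq\theta^{d-1}\lambda_v/u\geq\lambda_v$, since $\theta^d\geq u$. Hence, Lemma \ref{gap} applies. Due to (\ref{psimax}), each origin satisfies
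\[
\beta^{d-1}(C_v^+-\lambda_v)\geq\beta^{d-1}(\theta^{d-1}-u)\frac{\lambda_v}{u}=\psi_d(u)\frac{\lambda_v}{u},
\]
and the first assertion follows from (\ref{gapbound}). For a single origin, take $f$ to be a maximum flow. By Lemma \ref{limit}, a disturbance that makes the system non-transferring overloads the origin, so its magnitude is at least $\psi_d(u)\lambda/u=F\psi_d(u)$.
\end{proof}

Computing (\ref{alloc}) takes one maximum flow computation and one pass over the graph. We next show that no allocation procedure has a better guarantee, even if the routing policy is known beforehand.

\begin{definition}(\emph{Balanced Tree Network}):
In $\cT_{d,b}$, the origin is at level $d$. Each node at level $k\geq2$ has links to $b$ children of its own at level $k-1$, and each node at level $1$ has one link to the common destination. Let $F_k=b^{k-d}F$. A link into a node at level $k$ has available capacity $F_k$, and a link into the destination has available capacity $F_1$. The depth is $d$ and the maximum flow is $F$.
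\end{definition}

\begin{theorem}
\label{sharp}
Let $u\in(0,1)$, $b>1/u$, and $b\geq2^{d-1}$. On $\cT_{d,b}$ with load $u$ and priority routing $\cR$, every allocation $C$ satisfies
\begin{equation}
\label{sharpbound}
\rho(C,\cR)\leq F\left(\psi_d(u)+\frac{2d}{b}\right).
\end{equation}
Hence, the infimum of $\rho^*/F$ over the acyclic single-origin networks with depth at most $d$ and load $u$ equals $\psi_d(u)$.
\end{theorem}

\begin{proof}
Fix $C$. As in the recursion of \cite{Como12}, we build the disturbance from the bottom up, attacking each link either directly or through its head.

Given $\delta$, a \emph{priority flow} below $v$ is a flow $f\leq C-\delta$ from $v$ to the destination, balanced at the nodes in between, such that each node has at most one outgoing link with $0<f_e<C_e-\delta_e$. Its value is $f_v^+$. Each limiting capacity is either $0$ or $C_e-\delta_e$. Thus, by Lemma \ref{limit}, the limit flow of a transferring system is a priority flow of value $uF$ below the origin. It therefore suffices to prove the following claim.

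\emph{Claim: For each node $v$ at level $k$ and each $x\in(1/b,1]$, there is a disturbance on the links below $v$, of magnitude at most $F_k(\psi_k(x)+2k/b)$, under which every priority flow below $v$ has value less than $xF_k$.}

For $k=1$, lower the capacity of the only outgoing link to $\min\{C_e,(x-1/b)F_1\}$. The magnitude is at most $F_1(1-x+1/b)$, as required.

For $k\geq2$, let the outgoing links of $v$ have capacities $c_iF_{k-1}$, indexed so that $0\leq c_1\leq\dots\leq c_b\leq1$. This order need not be the priority order. Put $c^\circ=2^{1-k}$, so that $\psi_{k-1}(c^\circ)=c^\circ\geq1/b$. To \emph{disable} link $i$, we remove all of its capacity if $c_i\leq c^\circ$, and otherwise we apply the claim to its head with $x=c_i$. In both cases, the magnitude is at most
\begin{equation}
\label{disable}
F_{k-1}\left(\psi_{k-1}(\max\{c_i,c^\circ\})+\frac{2(k-1)}{b}\right).
\end{equation}
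A priority flow below $v$ restricts to a priority flow below each child. So a disabled link with positive flow is not saturated, and at most one disabled link of $v$ carries flow.

Let $m\in\{0,\dots,b\}$ be the largest index with $c_1+\dots+c_m<bx-1$, and disable the links $m+1,\dots,b$. Then, every priority flow below $v$ has value at most
\[
(c_1+\dots+c_m+1)F_{k-1}<xF_k.
\]

It remains to bound the magnitude, which is zero if $m=b$. Otherwise, let $c=\max\{c_{m+1},c^\circ\}$. The maximality of $m$ gives $(m+1)c\geq bx-1$, so $mc\geq bx-2$. Since $\psi_{k-1}$ is decreasing, (\ref{disable}) shows that the magnitude divided by $F_k$ is at most
\begin{multline*}
\left(1-\frac mb\right)\psi_{k-1}(c)+\frac{2(k-1)}{b}\\
\leq\left(1-\frac xc\right)\psi_{k-1}(c)+\frac{2\psi_{k-1}(c)}{bc}+\frac{2(k-1)}{b}.
\end{multline*}
Write $c=\theta^{k-1}$ with $\theta\in[1/2,1]$. Then, $\psi_{k-1}(c)=(1-\theta)^{k-1}\leq c$. Accordingly, the second term on the right is at most $2/b$, and the first is at most $\psi_k(x)$ by (\ref{psimax}). This proves the claim and (\ref{sharpbound}). The last assertion follows from Theorem \ref{guarantee} by letting $b\to\infty$.
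\end{proof}

\begin{remark}:
Solving $F\psi_d(\lambda/F)\geq r$ for $F$ gives (\ref{law}) when $r\leq\lambda$, and $F\geq2^{d-1}(\lambda+r)$ when $r\geq\lambda$. For comparison, the robust safety problem of \cite{YRD16} certifies the margin $\min_{v\notin\cV_D}(C_v^+-C_v^--\lambda_v)$. On $\cT_{d,b}$, these slacks add up to at most $F-\lambda$, so this margin is at most $(F-\lambda)/b^{d-1}$. For $d\geq2$, it tends to zero as $b$ grows, whereas (\ref{mainbound}) does not depend on $b$.
\end{remark}

A guarantee independent of the network size persists in the presence of cycles and long paths, provided that a maximum flow uses short paths on average.

\begin{cor}
\label{average}
Consider a single-origin flow network, not necessarily acyclic, with load $u\in(0,1)$. Suppose that some maximum flow $g$ satisfies $\one g\leq LF$, and let $d=\lfloor2L/(1-u)\rfloor$. Then, there is an allocation $C$ such that
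\[
\rho(C,\cR)\geq\frac{1+u}{2}\,F\,\psi_d\!\left(\frac{2u}{1+u}\right),\quad\forall\cR.
\]
\end{cor}

\begin{proof}
We use the trade-off between path length and remaining flow that is familiar from augmenting path methods (e.g., \cite{Even75}). For $y\in[0,F]$, let $K(y)$ be the minimum of $\one f$ over $\cF_\cG(\bar C,y)$. This function is convex and nonnegative. Let $f$ be a minimizer for $x=(1+u)F/2$. Its support is acyclic, since flow around a cycle could be removed. By conservation of flow, a longest path in the support runs from the origin to a destination. If it has $\ell$ links, then removing a small amount $\eta$ along it shows that $K(x-\eta)\leq K(x)-\ell\eta$. Convexity now yields
\[
\ell\leq\frac{K(F)-K(x)}{F-x}\leq\frac{2L}{1-u}.
\]
Apply Theorem \ref{guarantee} to $f$ with $\lambda/x$ in place of $u$, and use Lemma \ref{limit}.
\end{proof}

\subsection{Capacity Reduction versus Routing Design}

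One might expect a well-designed policy to imitate (\ref{alloc}) by treating the allocation as a set of voluntary limits. However, an actual limit has a second effect. It makes a weakened node fail early, and this failure informs the nodes upstream. With a voluntary limit, the node stays operational and has to push its excess onto its successors. Our next result shows that no policy can make up for this difference in general.

\begin{theorem}
\label{separation}
For infinitely many $n$, there is an acyclic single-origin network with $7n+3$ nodes, depth $4$, and $F=3.02n$ that has the following properties at every load $u\in[0.997,1)$.
\begin{enumerate}
\item For every local routing policy $\cR$, the removal of some single link of capacity $3$ from $\bar C$ makes the system non-transferring. Hence, $\rho(\bar C,\cR)\leq3$.
\item There is an allocation $C$ with $\rho(C,\cR)\geq3.02\,\psi_4(u)\,n$ for every local routing policy $\cR$.
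\end{enumerate}
\end{theorem}

\begin{proof}
For infinitely many $n$, there is a $6$-regular graph $H$ on $n$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt5$ \cite{LPS88}. In such a graph, the set $\partial U$ of edges leaving a vertex set $U$ has at least $(6-2\sqrt5)|U|(n-|U|)/n$ elements \cite{Alon85}. In particular,
\begin{equation}
\label{expand}
n/3\leq|U|\leq2n/3\;\Rightarrow\;|\partial U|\geq n/3.
\end{equation}

The network has an origin $o$, a destination $\omega$, a node $z$, a node $w_i$ for each vertex $i$ of $H$, and nodes $p_\ell,q_\ell$ for each of the $3n$ edges $\ell=\{i,j\}$ of $H$. Its links are
\begin{itemize}
\item $(o,p_\ell)$, $(p_\ell,z)$, $(p_\ell,q_\ell)$, $(q_\ell,w_i)$, and $(q_\ell,w_j)$, each of capacity $1$;
\item $(w_i,\omega)$, of capacity $3$;
\item $(o,z)$ and $(z,\omega)$, each of capacity $n/50$.
\end{itemize}
The depth is $4$. Sending $n/50$ along $o,z,\omega$ and one unit through each $q_\ell$, split evenly, saturates all links into $\omega$. Thus, $F=3.02n$, and the second property follows from Theorem \ref{guarantee}. Note that $\kappa=F-\lambda\leq n/100$, so $\lambda>3n$.

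Fix $\cR$, and suppose for contradiction that, for every vertex $r$ of $H$, the system is transferring after the removal of $(w_r,\omega)$.

1) \emph{The origin observes no failure.} Fix $r$. The link $(z,\omega)$ never fails, since the other links into $\omega$ cannot carry $\lambda$. The inflow of $p_\ell$ is at most $1$, so $p_\ell$ is not overloaded while $(p_\ell,z)$ is operational. Hence, neither (\ref{fail1}) nor (\ref{fail2}) ever applies to $(p_\ell,z)$. The origin is never overloaded by Lemma \ref{limit}, and each of its successors keeps an operational outgoing link. So no link of $o$ fails, and $o$ splits its inflow in the same way at all times and for all $r$.

Let $x_\ell\leq1$ be the amount sent to $p_\ell$. Let $y_\ell$ be the amount that $\cR^{p_\ell}((1,1),x_\ell)$ assigns to $(p_\ell,q_\ell)$, and let $y_{\ell,i}$ be the amount that $\cR^{q_\ell}((1,1),y_\ell)$ assigns to $(q_\ell,w_i)$. Define
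\[
Y_i=\sum_{\ell\ni i}y_{\ell,i}\leq6,\qquad\sigma_i=\max\{3-Y_i,0\}.
\]
None of these numbers depends on $r$.

2) \emph{Each cascade is small.} Let $S_r$ be the set of vertices $i$ for which $(w_i,\omega)$ is not operational in the limit, so that $r\in S_r$. Consider $j\notin S_r$ and an edge $\ell=\{i,j\}$. By the argument used for $(p_\ell,z)$, the link $(q_\ell,w_j)$ never fails. Hence, $(p_\ell,q_\ell)$ never fails either, and $q_\ell$ receives $y_\ell$ in the limit. It passes $y_{\ell,j}$ to $w_j$ if $i\notin S_r$. It passes all of $y_\ell$ if $i\in S_r$, since $w_i$ then carries no flow. Accordingly, the limit flow through $w_j$ is
\begin{equation}
\label{through}
Y_j+\sum_{\ell=\{i,j\}:\,i\in S_r}y_{\ell,i}\;\leq\;3,\quad\forall j\notin S_r.
\end{equation}
The sum of these flows is at least $\lambda-n/50=3n-\kappa$. It is at most $3(n-|S_r|)$, and also at most $\sum_\ell y_\ell=\sum_iY_i$. Thus, $|S_r|\leq\kappa/3$ and $\sum_i(3-Y_i)\leq\kappa$. By (\ref{through}), $Y_i>3$ is possible only for $i\in S_r$, so
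\begin{equation}
\label{slack}
\sum_i\sigma_i\leq\sum_i(3-Y_i)+3|S_r|\leq2\kappa.
\end{equation}

3) \emph{The slack is too small to stop all the cascades.} The sets $S_r$ cover the vertices of $H$, and each has at most $n/300$ elements. Hence, some union $U$ of them satisfies $n/3\leq|U|\leq2n/3$. If $\ell=\{i,j\}$ has $i\in U$ and $j\notin U$, then $i\in S_r$ and $j\notin S_r$ for some $r$, so (\ref{through}) gives $y_{\ell,i}\leq\sigma_j$. There are $3|U|-|\partial U|/2$ edges inside $U$, each with $y_\ell\leq1$. Therefore,
\[
3|U|-\sum_{i\in U}\sigma_i\leq\sum_{i\in U}Y_i\leq3|U|-\frac{|\partial U|}{2}+6\sum_{j\notin U}\sigma_j.
\]
Together with (\ref{slack}), this yields $|\partial U|\leq24\kappa\leq0.24n$, which contradicts (\ref{expand}).
\end{proof}

We have not optimized the threshold $0.997$. Theorem \ref{separation} shows that a designer of the routing can gain an unbounded factor, at fixed depth and load, from also controlling the capacities. Our last result shows that a designer of the capacities gains only a bounded factor in the worst-case guarantee from also controlling the routing. In particular, the rapid decay of $\psi_d(u)$ in $d$ is not an artifact of adversarial routing.

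\begin{theorem}
\label{joint}
Let $d\geq1$ and $u\in(0,1)$. For all sufficiently large $b$, the network $\cT_{d,b}$ with load $u$ satisfies
\[
\rho(C,\cR)\leq\mathrm{e}^dF\psi_d(u)
\]
for every allocation $C$ and every local routing policy $\cR$.
\end{theorem}

\begin{proof}
Removing the links of the origin shows that $\rho(C,\cR)\leq F$. This suffices if $u<2^{-d}$, since then $\psi_d(u)>2^{-d}$. So let $u\geq2^{-d}$. Fix $\eta\in(0,u/(2d))$, take $b$ with $\exp(-b\eta^2/2)\leq\eta$, and fix $C$ and $\cR$.

We use a random disturbance, modeled on the equal-revenue bids used against bid-independent auctions in \cite{Goldberg06}. Given a node $v$ and a target $s_v=s\in(0,1]$, assign targets down the tree. A child $w$ of a node $v'$ receives $s_w=\min\{1,s_{v'}/\xi_w\}$, where the $\xi_w$ are independent and uniform on $(0,1)$. At each level-$1$ node $w$ of this subtree, lower the outgoing capacity to $\min\{C_e,\eta\lfloor s_w/\eta\rfloor F_1\}$. The disturbance takes finitely many values, so no regularity of $\cR$ is needed below. For a child $w$ of $v$, we have $y\Pr(s_w\geq y)\leq s$ for all $y\geq0$, and hence
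\begin{equation}
\label{revenue}
y\Pr(s_w\geq y-a)\leq s+a,\quad\forall y,a\geq0.
\end{equation}

Suppose that the subtree below $v$ is run on its own, with a prescribed and eventually constant inflow sequence at $v$. We say that $v$ \emph{absorbs} the sequence if its limiting outflow equals the limit of the sequence.

\emph{Claim: A node at level $k$ with target $s$ absorbs any fixed sequence with limit greater than $(s+2(k-1)\eta)F_k$ with probability at most $\eta$.}

For $k=1$, the probability is zero. For $k\geq2$, let $X_wF_{k-1}$ be the limit flow from $v$ to its child $w$, so that $X_w\in[0,1]$. Put $\gamma=s+(2k-3)\eta$. We first show that, for every set $A$ of children,
\begin{equation}
\label{moments}
\mathbb{E}\prod_{w\in A}X_w\leq\gamma^{|A|}.
\end{equation}

Condition on the disturbance below the children outside $A$. This determines the trajectory of the auxiliary system in which the nodes of $A$ are turned into destinations. For $w\in A$, let $g_w(t)$ be the flow on $(v,w)$ in that system. It is eventually constant, say equal to $y_wF_{k-1}$ with $y_w\leq1$. In the actual system, the subtree below $w$ affects the other links only through (\ref{fail2}) for the link $(v,w)$. If $X_w>0$ for all $w\in A$, then none of these links ever fails, so the two systems agree on their common links. In that case, each $w\in A$ has $X_w=y_w$ and receives the sequence $g_w$, which it absorbs by Lemma \ref{limit} and the comment following it. Thus,
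\[
\prod_{w\in A}X_w\leq\prod_{w\in A}y_wI_w,
\]
where $I_w$ indicates that $w$, run on its own, absorbs $g_w$. Under the conditioning, the sequences $g_w$ are fixed and the $I_w$ are independent. The induction hypothesis, applied for each value of $s_w$, and (\ref{revenue}) give
\[
y_w\mathbb{E}I_w\leq y_w\Pr\big(s_w\geq y_w-2(k-2)\eta\big)+\eta\leq\gamma.
\]
This proves (\ref{moments}).

We pass from (\ref{moments}) to a tail bound in the manner of \cite{Panconesi97}. Expanding the product $Z=\prod_w(1+\eta X_w)$ over all $b$ children gives $\mathbb{E}Z\leq(1+\eta\gamma)^b\leq\exp(b\eta\gamma)$. If $v$ absorbs its sequence, then $\sum_wX_w>b(\gamma+\eta)$. Since $\ln(1+\eta X_w)\geq\eta X_w-\eta^2/2$, we then have $Z\geq\exp(b\eta\gamma+b\eta^2/2)$. By Markov's inequality, this has probability at most $\exp(-b\eta^2/2)\leq\eta$, and the claim follows.

Now give the origin the target $s=u-2d\eta$. By the claim, the system is non-transferring with probability at least $1-\eta$. The target of a level-$1$ node $w$ is distributed as $\min\{1,s/(\xi_1\cdots\xi_{d-1})\}$, where $\xi_1,\dots,\xi_d$ are independent and uniform. Hence,
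\[
\mathbb{E}(1-s_w)=\Pr(\xi_1\cdots\xi_d>s)\leq\frac{d^d}{d!}(1-s^{1/d})^d.
\]
Here, we used that $\xi_1\cdots\xi_d>s$ implies $\sum_i(1-\xi_i)\leq d(1-s^{1/d})$ by the inequality of arithmetic and geometric means, and we took the volume of this simplex. The disturbance on the link leaving $w$ is at most $F_1(1-s_w+\eta)$, and there are $F/F_1$ such links. Consequently, some outcome is non-transferring and has magnitude at most
\[
\frac{F}{1-\eta}\left(\frac{d^d}{d!}(1-s^{1/d})^d+\eta\right).
\]
As $\eta\to0$, this tends to $(d^d/d!)F\psi_d(u)<\mathrm{e}^dF\psi_d(u)$. So a sufficiently small $\eta$, depending only on $d$ and $u$, gives the result.
\end{proof}

\section{Conclusions and Future Work}
\label{conclusion}

In this paper, we found the resilience that a one-time capacity reduction can guarantee against all local routing policies. Over the acyclic single-origin networks with depth at most $d$ and load $u$, its worst-case value is exactly the fraction $\psi_d(u)$ of the maximum flow, and a geometrically shrunk maximum flow achieves it. Control over the routing raises this worst-case value by a factor of at most $\mathrm{e}^d$. Control over the routing alone secures no positive fraction of the maximum flow once the depth is four and the load is at least $0.997$.

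Several questions remain open. Our allocation is optimal in the worst case, but it need not be optimal for a given network, and we do not know how well (\ref{rhostar}) can be approximated in polynomial time. It would also be interesting to decide whether the separation in Theorem \ref{separation} occurs at depth three or at small loads, and to find the exact worst-case value of joint design between $\psi_d(u)$ and $\mathrm{e}^d\psi_d(u)$.

\end{document}
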